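# Logarithmic Regret for Minimum Delay Routing in Stochastic Queueing Networks without Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how to learn the static routing policy of least delay in a FIFO queueing network with unknown arrival and service distributions. Fu and Modiano obtained regret $O(T^{3/4}\ln^2T)$ when the delay is convex in the routing vector. We give an algorithm with regret $O(\ln T)$ that needs neither convexity nor a unique or nondegenerate optimum. It observes only the total queue length and its own routing decisions. The same algorithm has regret $O(\sqrt T\ln^4T)$ uniformly over compact classes of distributions. The first rate is optimal, and the second is optimal up to the logarithmic factor. A variant covers optima that leave some paths unused, at the price of an arbitrarily slowly growing factor. We also show that convexity can fail when paths overlap.**

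## I. Introduction

In minimum delay routing, a source splits its traffic among several paths so that packets wait as little as possible. The classical algorithms [1], [2] take as given the function that maps a split to its delay. In a stochastic network this function depends on entire service distributions, so an operator usually has to learn it while carrying traffic.

Fu and Modiano [3] formulated this learning problem. Their gradient sampling algorithm feeds queue length observations into the gradient estimator of [4], and has regret $O(T^{3/4}\ln^2T/\epsilon)$ under two hypotheses. The delay function must be convex and Lipschitz, which they conjecture for general networks. The optimum must also lie in the set $\Lambda_\epsilon$ of vectors at distance at least $\epsilon$ from the boundary of the feasible region, so it must use every path.

Faster rates are known in related settings. Convex optimization from noisy function values admits regret $\tilde O(\sqrt T)$ [5], and $\Omega(\sqrt T)$ is unavoidable there even under strong convexity [6]. For parallel servers with geometric service times, the best static routing can be learned with regret $\tilde O(\sqrt T)$ [7]. Polylogarithmic regret is known for pricing a single queue under a strong convexity condition [8], and [9] gives corresponding convergence rates for general Markov chains when a gradient estimator is available. For nonconvex objectives, the guarantees in [9], [10] concern stationary points.

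In this paper, we reduce the regret in the setting of [3] to $O(\ln T)$ against the global optimum, and we remove the convexity hypothesis. The bound also holds for the queue lengths actually incurred. If the optimum may leave paths unused, we obtain $O(\omega(T)\ln T)$ for any prescribed $\omega(T)\to\infty$. We complement these results with lower bounds and a counterexample to the convexity conjecture.

The main observation is that a static policy is itself a randomized experiment. By correlating the queue length with recent routing draws, we estimate the whole delay function and all its derivatives at rate $n^{-1/2}$ from $n$ slots under *one* routing vector. The underlying change of measure is the likelihood ratio idea [11], and a theorem of Cartan on holomorphic ideals makes it quantitative. To handle degenerate optima we adapt Wilkie's desingularization argument [12], which is related to deflation for singular equations [13]. Deriving analyticity from Lyapunov functions [14] and acting on a fitted model [15] are also classical ideas.

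Our results concern regret and not computation. The algorithm evaluates steady-state quantities of hypothesized networks and solves nonconvex problems, and we do not claim that it is efficient. Our constants, including their dependence on $\epsilon$, are not explicit.

Section II gives the model and Section III the algorithm. Section IV proves the upper bounds, Section V proves the lower bounds, and Section VI concludes.

## II. Model and Problem Formulation

### A. Network Model

We use the model of [3] and make its timing explicit. A network $\mathcal G(\mathcal V,\mathcal E)$ contains simple paths $\mathcal P_1,\dots,\mathcal P_K$ from a source to a destination. The paths may overlap arbitrarily. In slot $t$, the source receives $a(t)$ packets and link $e$ offers service $c_e(t)$. The *inputs* $\sigma(t)=(a(t),(c_e(t))_e)$ are i.i.d. bounded vectors of nonnegative integers, with means $\lambda$ and $\mu_e$. Their law $\theta$, including its support, is unknown.

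Given a routing vector $r_t$, the source draws $k(t)\sim r_t$ independently of $\sigma(t)$ and sends the new packets along $\mathcal P_{k(t)}$. Links are FIFO. A packet served in slot $t$ joins its next link in slot $t+1$, and simultaneous arrivals are ordered by a known ranking of the upstream links. If $a_e(t)$ packets join link $e$, then
$$Q_e(t+1)=[Q_e(t)+a_e(t)-c_e(t)]^+ .$$
The network starts empty. The controller observes only its draws and the *backlog* $Y(t)=\sum_eQ_e(t)$.

Queue lengths alone need not form a Markov chain. We let the state $X(t)$ list, in order, the path labels of the packets queued at or about to join each link. Then $X(t+1)=\Phi(X(t),k(t),\sigma(t))$ and $Y(t)=q(X(t))$ for known maps $\Phi$ and $q$. Write $|x|$ for the number of packets in state $x$. For a constant $C$, we have $Y(t)\le|X(t)|\le Y(t)+C$, and $|X(t)|$ changes by at most $C$ per slot. The transition operators are
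$$P_{k,\theta}f(x)=\sum_\sigma\theta(\sigma)f(\Phi(x,k,\sigma)),\qquad P_{r,\theta}=\sum_kr_kP_{k,\theta}.$$

### B. Problem Formulation

The controller is given a polytope $\mathcal R$ of routing vectors. A vector is *positive* if all its entries are positive, and $\mathcal R$ is positive if all its vectors are. The set $\Lambda_\epsilon$ given to the algorithm of [3] is a positive polytope.

**Definition 1.** *A law $\theta$ is admissible if, for every $r\in\mathcal R$:*

- *(A1) $\lambda\sum_{k:e\in\mathcal P_k}r_k<\mu_e$ for every link $e$;*
- *(A2) under $P_{r,\theta}$, some aperiodic state is reachable from every state.*

Condition (A2) is necessary for convergence to a unique steady state, which [3] also uses to define the delay. It holds if, with positive probability, a slot has no arrivals and offers service on every link. Under (A1) it also holds in every feed-forward network. Indeed, two copies driven by the same draws and inputs merge link by link: once the upstream links agree, the longer of the two queues eventually empties.

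For admissible $\theta$, Proposition 2 below provides the stationary law $\pi_{r,\theta}$. The *delay function* is $D_\theta(r)=\pi_{r,\theta}(q)$. For the true law we write $D=D_\theta$, $D^*=\min_{\mathcal R}D$ and $\Delta=D-D^*$. We study
$$R(T)=\sum_{t=1}^T\mathbb E[\Delta(r_t)],\qquad R_Q(T)=\sum_{t=1}^T\mathbb E[Y(t)-D^*].$$
When $\mathcal R=\Lambda_\epsilon$ contains the optimum, $R(T)$ is the regret of [3]. The quantity $R_Q(T)$ also accounts for transients.

## III. The Moment Fitting Algorithm

### A. Overview

The algorithm works in episodes of doubling length. Each episode uses one routing vector and measures the average backlog that follows each pattern of routing draws. The algorithm fits a law $\hat\theta$ to these averages and sets $\hat D=D_{\hat\theta}$.

For logarithmic regret, an error $\xi$ in $\hat D$ must cost only $O(\xi^2)$. Minimizing $\hat D$ need not achieve this. If $D(u)=u^4$ and $\hat D(u)=u^4+\xi u$, the minimizer of $\hat D$ has loss of order $\xi^{4/3}$. In this example one should solve $\hat D'''=0$, because $D'''$ has a simple zero at the optimum. The algorithm searches for such equations systematically.

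### B. Details of Moment Fitting

*Moments.* For a word $w=w_1\cdots w_H$ over $\{1,\dots,K\}$, of length $|w|=H\ge0$, put $r^w=\prod_ir_{w_i}$ and $P_{w,\theta}=P_{w_1,\theta}\cdots P_{w_H,\theta}$. The observable variable
$$\phi_w(t)=Y(t)\,\mathbf 1\{(k(t-H),\dots,k(t-1))=w\}$$
has stationary mean
$$m_w(r,\theta)=r^w\,\pi_{r,\theta}(P_{w,\theta}q).\tag{1}$$
The empty word gives $D_\theta(r)$, and $0\le m_w\le D_\theta(r)$ for all $w$. We use the norm $\|m\|=\sum_w(2K)^{-|w|}|m_w|$.

*Classes.* For a finite set $S$ and an integer $\ell\ge1$, consider the admissible laws with support $S$ whose atoms, and whose slacks in (A1) over $\mathcal R$, are all at least $1/\ell$. This set is compact, since (A2) depends on $\theta$ only through $S$. List the nonempty sets of this form as $\Theta_1,\Theta_2,\dots$ and call them *classes*. Every admissible law belongs to a class.

*Candidates.* Give each face $G$ of $\mathcal R$, including $\mathcal R$ itself, affine coordinates $u\in\mathbb R^d$, where $d=\dim G$. A *candidate* is a triple $(G,F,\ell)$. Here $\ell\ge1$ is an integer, and $F$ is a $d$-tuple of polynomials with rational coefficients in $u$ and in finitely many partial derivatives of an unspecified function. Substituting $\hat D|_G$ for that function gives a map $F[\hat D]:G\to\mathbb R^d$. Fix a list of the countably many candidates.

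Let $\delta_n=n^{-1/2}\ln^4n$. A *witness* for $(G,F,\ell)$ is a point $u\in G$ such that
$$F[\hat D](u)=0,\qquad|\det\nabla F[\hat D](u)|\ge1/\ell,\qquad\operatorname{dist}(u,\partial G)\ge1/\ell,\tag{2}$$
$$\hat D(u)\le\min_{\mathcal R}\hat D+\delta_n.\tag{3}$$
Here $\partial G$ is the relative boundary, and (2) is void if $G$ is a vertex.

**Procedure** Fit$(r,n)$

1. Let $y$ be the current backlog. Route with $r$ for $n+y^2$ slots.
2. Route with $r$ for $n$ further slots $t_0,\dots,t_0+n-1$. Set $\hat m_w=\frac1n\sum_{t=t_0+|w|}^{t_0+n-1}\phi_w(t)$, where an empty sum is zero.
3. Take the first of $\Theta_1,\dots,\Theta_n$ that contains a law $\theta'$ with $\|\hat m-m(r,\theta')\|\le\delta_n$. If there is none, take $\Theta_1$.
4. Let $\hat\theta$ minimize $\|\hat m-m(r,\cdot)\|$ over that class. Return $\hat D=D_{\hat\theta}$.

**Algorithm 1** Moment fitting, for positive $\mathcal R$

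Choose any $r^{(1)}\in\mathcal R$. In episode $i=1,2,\dots$, with $n=2^i$:

1. Set $\hat D=\text{Fit}(r^{(i)},n)$.
2. Among the first $n$ candidates, find the earliest that has a witness, and let $r^{(i+1)}$ be such a witness. If there is none, let $r^{(i+1)}$ minimize $\hat D$ over $\mathcal R$.

*1) Choice of Parameters:* The term $y^2$ adapts the burn-in to the inherited backlog, so no mixing time has to be known. The tolerance $\delta_n$ slightly exceeds the statistical error. The order of the two lists affects only constants. The horizon $T$ is not used.

### C. Unused Paths

A vector with $r_k=0$ reveals nothing about links used only by $\mathcal P_k$, so a general polytope requires exploration. After deleting paths that no vector of $\mathcal R$ uses, fix a positive $\bar r\in\mathcal R$. Let $\mathcal R_1,\mathcal R_2,\dots$ list the nonempty polytopes
$$\{r\in\mathcal R:\ r_k\ge1/\ell\text{ for }k\in I,\ \ r_k=0\text{ for }k\notin I\}$$
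over all path sets $I$ and integers $\ell\ge1$. They cover $\mathcal R$. Fix a nondecreasing, unbounded, integer-valued function $\omega\ge2$.

**Algorithm 2** Moment fitting, for arbitrary $\mathcal R$

In episode $i=1,2,\dots$:

1. Set $\tilde D_i=\text{Fit}(\bar r,\omega(i))$. Let $M_i$ be the pointwise median of $\{\tilde D_h:i/2<h\le i\}$.
2. With $\gamma_i=\omega(\lceil i/2\rceil)^{-1/4}$, let $j_i$ be the least $j$ such that $\min_{\mathcal R_j}M_i\le\min_{\mathcal R}M_i+2\gamma_i$.
3. If $i=1$ or $j_i\ne j_{i-1}$, reset $r^{(i)}$ to any point of $\mathcal R_{j_i}$.
4. Run episode $i$ of Algorithm 1 on $\mathcal R_{j_i}$, viewed as a positive polytope for the paths it uses.

## IV. Theoretical Analysis

Constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line. They never depend on the time, the sample size or the state.

### A. Shape of the Delay Function

We first show that the convexity conjectured in [3] fails in the model of Section II.

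**Proposition 1.** *There is a network with two paths whose delay function is strictly concave.*

*Proof.* Path 1 has one private link and path 2 has two. Both paths then cross a shared link. One packet arrives per slot, and private links always offer service 2. The shared link offers service 1 with probability $p\in(0,1)$ and service 2 otherwise. Let $r=(x,1-x)$.

Only the shared link can have a queue. In slot $t$ it receives two packets if $(k(t-2),k(t-1))=(2,1)$, none if this pair is $(1,2)$, and one otherwise. Its queue therefore never exceeds 1. The queue equals 1 exactly when, for some $j\ge1$, the latest draws to affect it are a 2 followed by $j$ ones and its last $j$ services all equal 1. Hence
$$D_p(x)=\sum_{j\ge1}(1-x)(px)^j=\frac{px(1-x)}{1-px},\tag{4}$$
and $D_p''(x)=-2p(1-p)/(1-px)^3<0$. ∎

In place of convexity we will use analyticity, which holds for every admissible law.

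### B. Preliminaries

We rely on three published results. For the first, a *fluid solution* consists of nondecreasing Lipschitz functions $A_{ke},B_{ke}$ that vanish at $0$ and nonnegative functions $Z_{ke}=Z_{ke}(0)+A_{ke}-B_{ke}$, indexed by $k$ and $e\in\mathcal P_k$. With $Z_e=\sum_kZ_{ke}$, they must satisfy the following:

- $A_{ke}(t)=\lambda r_kt$ on the first link of $\mathcal P_k$, and $A_{ke}=B_{ke'}$ if $e'$ immediately precedes $e$;
- $\mu_et-\sum_kB_{ke}(t)$ is nondecreasing, and is constant on intervals where $Z_e>0$;
- $B_{ke}(t+Z_e(t)/\mu_e)=Z_{ke}(0)+A_{ke}(t)$.

This is a FIFO fluid model of Kelly type, since service rates depend only on the link.

**Lemma 1** (Bramson [16])**.** *Under (A1), there is an integer $L\ge1$ such that every fluid solution with $\sum_eZ_e(0)=1$ has $Z(L)=0$.*

Paths with $\lambda r_k=0$ cause no difficulty. By the last equation their initial fluid leaves in bounded time, after which we have a fluid solution for the remaining paths.

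For $W\ge1$, let $\mathcal B_W$ be the Banach space of complex functions with $\|f\|_W=\sup_x|f(x)|/W(x)<\infty$.

**Lemma 2** ([17, Theorem 16.0.1])**.** *Suppose a countable Markov chain has an aperiodic state reachable from all states, and $PW\le\mathrm e^{-\gamma}W+C\mathbf 1_{\mathcal X_0}$ for some $\gamma>0$, a finite-valued $W\ge1$ and a finite set $\mathcal X_0$. Then it has a unique stationary law $\pi$, and $\|P^tf-\pi(f)\|_W\le C\rho^t\|f\|_W$.*

**Lemma 3** (Cartan's closure theorem [18, Chapter II.D])**.** *Let $\mathcal I$ be an ideal in the ring of germs of holomorphic functions at $z_0\in\mathbb C^N$. If holomorphic functions with germs in $\mathcal I$ converge uniformly on a neighborhood of $z_0$, then the germ of their limit belongs to $\mathcal I$.*

Below, complex parameters $z=(r,\theta)$ range over the affine space $\sum_kr_k=\sum_{\sigma\in S}\theta(\sigma)=1$, with the support $S$ fixed.

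**Proposition 2.** *Let $r_0\in\mathcal R$, let $\theta_0$ be admissible, and let $\beta>0$. There are $b>0$, a function $W\ge1$ with $c\,\mathrm e^{b|x|}\le W(x)\le\mathrm e^{\beta|x|}$, and a complex neighborhood $U$ of $z_0=(r_0,\theta_0)$ with the following property. For $f\in\mathcal B_W$, the limit $\pi_z(f)=\lim_tP_z^tf(x)$ exists on $U$, does not depend on $x$, and is holomorphic in $z$. Moreover, on $U$,*
$$|\pi_z(f)|\le C\|f\|_W,\qquad\|P_z^tf-\pi_z(f)\|_W\le C\rho^t\|f\|_W.\tag{5}$$

*Proof. Step 1: large states drain.* We use the fluid limit method [19]. Take $L$ from Lemma 1. Call the draws and inputs of $LN$ slots *$\eta$-typical* if, for all $t\le LN$, the cumulative arrivals on each path $k$ and the cumulative offered service of each link $e$ are within $\eta N$ of $\lambda r_{0,k}t$ and $\mu_et$. We claim that for some $\eta>0$, every $\eta$-typical sequence takes every state of size $N\ge1/\eta$ to a state of size at most $N/2$.

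Otherwise, take counterexamples with $\eta\to0$, and continue each by one fixed sequence that obeys the law of large numbers. Count a packet as present at a link as soon as it leaves the previous one. Divide time and all packet counts by $N$. Increments are bounded, so by Arzelà–Ascoli a subsequence converges locally uniformly to Lipschitz functions.

The first fluid equation holds in the limit by typicality and flow conservation. The second holds because a link with a long queue wastes no service. For the third, the packets present at $e$ at time $t$ are the next to leave it, and no service is wasted until they have left. When the service offered since $t$ first reaches their number, the departures of path $k$ therefore equal $Z_{ke}(0)+A_{ke}(t)$, up to a bounded error before scaling. The limit is thus a fluid solution with mass 1 at time 0 and mass at least $1/2$ at time $L$. This contradicts Lemma 1.

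*Step 2: a Lyapunov function.* Call a history-dependent strategy *nearby* if it uses only probability vectors with $\lambda L\|r_t-r_0\|_\infty\le\eta/2$. Under such a strategy, Azuma's inequality and a union bound show that $LN$ slots are atypical with probability at most $C\mathrm e^{-cN}$. We may decrease $\beta$. For small $\beta$ and $|x|=N\ge N_1(\beta)$,
$$\mathbb E_x\mathrm e^{\beta|X(LN)|}\le\mathrm e^{\beta N/2}+C\mathrm e^{-cN+C\beta N}\le\mathrm e^{3\beta N/4}.$$

Let $\gamma=\beta/(4L)$, and let $\tau$ be the hitting time of the finite set $\mathcal X_0=\{|x|<N_1\}$. Put $s_0=0$ and $s_{j+1}=s_j+L|X(s_j)|$, stopping once $X(s_j)\in\mathcal X_0$. Then $\exp(\gamma s_j+\beta|X(s_j)|)$ is a supermartingale, so Fatou's lemma gives
$$W(x):=\sup_{\text{nearby strategies}}\mathbb E_x\mathrm e^{\gamma\tau}\le\mathrm e^{\beta|x|}.$$
The lower bound on $W$ follows from $\tau\ge(|x|-N_1)/C$.

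Conditioning on the first slot gives $P_{r,\theta_0}W\le\mathrm e^{-\gamma}W+C\mathbf 1_{\mathcal X_0}$ for every probability vector $r$ close to $r_0$. Taking $r=r_0$, we see that Lemma 2 applies to $P_{z_0}$. Taking a positive $r$, we get $W(\Phi(x,k,\sigma))\le CW(x)$ for all $k$ and $\sigma\in S$. Hence $P_z$ is a polynomial in $z$ whose coefficients are bounded operators on $\mathcal B_W$.

*Step 3: complex parameters.* Let $[f]=\inf_{a\in\mathbb C}\|f-a\|_W$. By Lemma 2, $[P_{z_0}^Mf]\le[f]/4$ for some $M$. For $z$ near $z_0$, the operator $P_z^M-P_{z_0}^M$ annihilates constants and has norm at most $1/4$. Thus $[P_z^Mf]\le[f]/2$. Since $P_z$ fixes constants,
$$\|P_z^{t+1}f-P_z^tf\|_W\le C[P_z^tf]\le C2^{-t/M}\|f\|_W.$$
So $P_z^tf$ converges geometrically to a constant, uniformly in $z$. This proves (5). The limit is holomorphic because it is a uniform limit of polynomials. ∎

In particular, $D_\theta$ is real analytic near $\mathcal R$, and each $m_w$ is analytic in $(r,\theta)$. Now fix a class $\Theta$, take $\beta=1$, and cover $\mathcal R\times\Theta$ by finitely many neighborhoods $U$. We obtain $b>0$ such that, uniformly over $\mathcal R\times\Theta$ and over functions with $|f(x)|\le\mathrm e^{b|x|}$,
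$$|P^tf(x)-\pi(f)|\le C\rho^t\mathrm e^{|x|},\qquad\pi(|P^tf-\pi(f)|)\le C\rho^t,\qquad\pi(|f|)\le C.\tag{6}$$

The next proposition shows that the moments at one positive vector control the whole delay function, even if they do not identify $\theta$. Let $\|\cdot\|_{C^j}$ denote the largest absolute value on $\mathcal R$ of a derivative of order at most $j$ along the hyperplane $\sum_kr_k=1$.

**Proposition 3.** *Let $\mathcal R'\subseteq\mathcal R$ be a compact set of positive vectors, and let $\Theta,\Theta'$ be classes. There are constants $C_j$ such that, for all $r\in\mathcal R'$, $\theta\in\Theta$ and $\theta'\in\Theta'$:*

*(a) $\|D_\theta-D_{\theta'}\|_{C^j}\le C_j\|m(r,\theta)-m(r,\theta')\|$ for every $j\ge0$;*

*(b) if $m(r,\theta)=m(r,\theta')$, then $m(u,\theta)=m(u,\theta')$ for all $u\in\mathcal R$.*

*Proof.* Fix a base point $(r_0,u_0,\theta_0,\theta_0')\in\mathcal R'\times\mathcal R\times\Theta\times\Theta'$. Write $vw$ for concatenation. By (1), for each word $w$,
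$$\sum_{|v|=H}\frac{u^{vw}}{r^{vw}}\,m_{vw}(r,\theta)=u^w\,\pi_{r,\theta}\big(P_{u,\theta}^HP_{w,\theta}q\big).\tag{7}$$

Apply Proposition 2 at $(r_0,\theta_0)$ to get a weight $W$. Apply it again at $(u_0,\theta_0)$, with $\beta$ so small that the resulting weight satisfies $W'\le CW$. Convergence in $\mathcal B_{W'}$ then implies convergence in $\mathcal B_W$. By (5), the right side of (7) tends to $m_w(u,\theta)$ as $H\to\infty$, uniformly on a complex neighborhood of the base point. The same holds for $\theta'$, which proves (b).

Let $\mathcal I$ be the ideal of germs in the variables $(r,u,\theta,\theta')$ generated by all the differences $m_v(r,\theta)-m_v(r,\theta')$. Since $r_0$ is positive, each ratio $u^v/r^v$ is holomorphic near the base point. Taking $w$ empty in (7) exhibits $D_\theta(u)-D_{\theta'}(u)$ as a uniform limit of functions with germs in $\mathcal I$. By Lemma 3, there are a *finite* set of words $\mathcal W$ and holomorphic functions $b_v$ such that, near the base point,
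$$D_\theta(u)-D_{\theta'}(u)=\sum_{v\in\mathcal W}b_v(r,u,\theta,\theta')\,\big(m_v(r,\theta)-m_v(r,\theta')\big).$$
Derivatives in $u$ act only on the $b_v$, and each such derivative is bounded on a fixed smaller neighborhood. A finite cover of the compact set of base points gives (a). ∎

For a call of Fit$(r,n)$ under the true law $\theta$, define
$$\xi=\|\hat m-m(r,\theta)\|,\qquad\Gamma=\{\xi\le\delta_n/\sqrt{\ln n}\}.$$

**Proposition 4.** *Let $\theta$ belong to a class $\Theta$, let $r\in\mathcal R'$ with $\mathcal R'$ as above, and condition on any history preceding the call. Then:*

*(a) $\mathbb P(\Gamma^c)\le C/n$ and $\mathbb E[\xi^2\mathbf 1_\Gamma]\le C/n$;*

*(b) for $n\ge n_0$, on $\Gamma$ we have $\|\hat D-D\|_{C^0}\le C\delta_n$;*

*(c) for $n\ge n_1(\theta)$, on $\Gamma$ we have $\|\hat D-D\|_{C^j}\le C_j\xi$ for all $j$.*

*No constant depends on $r$ or on the history. Only $n_1$ depends on the particular $\theta\in\Theta$.*

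*Proof.* (a) Suppose first that the chain is stationary, and extend it to all integer times. Let $\mathcal F_t$ be generated by the states up to time $t$ and the draws before time $t$. Fix $p\ge2$ and a word $w$ of length $H$, and put
$$h_j(t)=\mathbb E[\phi_w(t)\mid\mathcal F_{t-j}]-m_w.$$
The exponential moment in (6) gives $\|h_j(t)\|_{2p}\le2\|Y(t)\|_{2p}\le Cp$.

For $j\ge H$, the conditional expectation equals $P^{j-H}g(X(t-j))$, where $g=r^wP_{w,\theta}q$ satisfies $0\le g(x)\le|x|+CH$. So (6) gives $\|h_j(t)\|_1\le C(1+H)\rho^{j-H}$. Interpolating between $L^1$ and $L^{2p}$, we obtain for all $j\ge0$
$$\|h_j(t)\|_p\le Cp(1+H)\rho^{(j-H)^+/(2p)}.$$
These bounds sum over $j$ to at most $Cp^2(1+H)^2$.

Now $\phi_w(t)-m_w=\sum_{j\ge0}(h_j(t)-h_{j+1}(t))$, and for fixed $j$ the summands are martingale differences in $t$. By Burkholder's inequality, a sum of at most $n$ martingale differences has $L^p$ norm at most $p\sqrt n$ times the largest $L^p$ norm of a term. The terms omitted from $\hat m_w$ cause a bias of at most $CH/n$. Hence $\|\hat m_w-m_w\|_p\le Cp^3(1+H)^2/\sqrt n$. Summing with weights $(2K)^{-H}$ yields
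$$\|\xi\|_p\le Cp^3/\sqrt n.$$
Taking $p=2$ bounds the second moment. Markov's inequality with $p=\ln n$ gives $\mathbb P(\Gamma^c)\le1/n$ for large $n$.

An actual call starts in a state with $|x|\le y+C$, and
$$\rho^{n+y^2}\mathrm e^{|x|}\le C\rho^n.\tag{8}$$
By (6), its data are within total variation $C\rho^n$ of stationary data. Since $\xi^2\mathbf 1_\Gamma$ is bounded, (a) follows.

(b) Let $\Theta=\Theta_J$ and $n\ge\max(J,3)$. On $\Gamma$ the true law passes the test in Fit, so the chosen class is one of $\Theta_1,\dots,\Theta_J$, and
$$\|m(r,\hat\theta)-m(r,\theta)\|\le2\delta_n.\tag{9}$$
Apply Proposition 3(a) to these finitely many classes.

(c) Call $\theta'$ *equivalent* to $\theta$ if $m(\cdot,\theta')=m(\cdot,\theta)$ on $\mathcal R$. Suppose a class $\Theta_j$ with $j\le J$ contains no equivalent law. By Proposition 3(b), the continuous function $\|m(r,\theta')-m(r,\theta)\|$ has a positive minimum on $\mathcal R'\times\Theta_j$. For large $n$, (9) rules this class out.

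The chosen class therefore contains an equivalent law. Minimality of $\hat\theta$ gives $\|\hat m-m(r,\hat\theta)\|\le\xi$, so $\|m(r,\hat\theta)-m(r,\theta)\|\le2\xi$. Proposition 3(a) finishes the proof. ∎

It remains to analyze the choice of a witness. The following lemma adapts the argument of [12].

**Lemma 4.** *There are a face $G$, a tuple $F$ as in Section III, and a global minimizer $x$ of $D$ in the relative interior of $G$, such that $F[D](x)=0$ and $\det\nabla F[D](x)\ne0$.*

*Proof.* Choose a face whose relative interior $\Omega$ contains a global minimizer. If it is a vertex, there is nothing to prove. Otherwise, let $\mathcal A$ be the ring of functions on $\Omega$ generated over $\mathbb Q$ by $u_1,\dots,u_d$ and the partial derivatives of $D|_G$. Its members are analytic, and it is closed under differentiation.

Choose a global minimizer $x\in\Omega$ and functions $f_1,\dots,f_\kappa\in\mathcal A$ that vanish at $x$ and have independent gradients there. Take $\kappa\ge0$ maximal over all such choices, including the choice of $x$. We must show that $\kappa=d$.

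Suppose $\kappa<d$. Reorder the coordinates so that $J=\det(\partial_jf_i)_{i,j\le\kappa}$ is nonzero at $x$, with $J=1$ if $\kappa=0$. Near $x$, the common zeros of the $f_i$ form a connected analytic manifold $M$ with coordinates $u_{\kappa+1},\dots,u_d$, on which $J\ne0$. For $g\in\mathcal A$ and $j>\kappa$, define
$$V_jg=\det\frac{\partial(f_1,\dots,f_\kappa,g)}{\partial(u_1,\dots,u_\kappa,u_j)}\in\mathcal A.$$
Implicit differentiation gives $(V_jg)|_M=J\,\partial_j(g|_M)$. If $g(x)=0$, then $V_jg(x)=0$ by maximality of $\kappa$.

We claim that, for every $s\ge1$ and every $g\in\mathcal A$ with $g(x)=0$, the restriction $g|_M$ vanishes to order at least $s$ at $x$. This is clear for $s=1$. If it holds for $s$, applying it to $V_jg$ shows that each $\partial_j(g|_M)$ vanishes to order at least $s$. This gives the claim for $s+1$. By analyticity, every such $g$ vanishes on $M$.

Taking $g=\partial_iD$ for each $i$ shows that $D$ is constant on $M$. Thus every point of $M$ is a global minimizer. Pick $x'\in M$ with $x'_d$ rational. The functions $f_1,\dots,f_\kappa,u_d-x'_d$ belong to $\mathcal A$, vanish at $x'$, and have independent gradients there. This contradicts maximality. ∎

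**Proposition 5.** *Fix $D$ and constants $C_j$. There are $n_2$ and $C$ such that the following holds. If $n\ge n_2$, $\xi\le\delta_n/\sqrt{\ln n}$, and $\|\hat D-D\|_{C^j}\le C_j\xi$ for all $j$, then the vector $\hat u$ chosen in step 2 of Algorithm 1 satisfies $\Delta(\hat u)\le C\xi^2$.*

*Proof.* For each fixed $F$, the maps $F[\hat D]$ and $F[D]$, and also their Jacobians, differ by $O(\xi)$ uniformly.

We first show that one fixed candidate has a witness whenever $n$ is large. Take $G,F,x$ from Lemma 4, and choose $\ell$ so that the inequalities in (2) hold strictly for $D$ at $x$. For large $n$, the map
$$u\mapsto u-(\nabla F[D](x))^{-1}F[\hat D](u)$$
is $\frac12$-Lipschitz on a fixed small ball around $x$, and it moves $x$ by $O(\xi)$. It therefore has a fixed point within $O(\xi)$ of $x$, and this point satisfies (2). Its $\hat D$-value exceeds $\min\hat D$ by $O(\xi)=o(\delta_n)$, so it satisfies (3). If $G$ is a vertex, $x$ itself is a witness. Hence, for large $n$, the algorithm selects from a fixed finite set of candidates.

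Suppose the proposition is false. Then there is a sequence of inputs, indexed by $\nu\to\infty$, with $n\to\infty$ and $\Delta(\hat u)>\nu\xi^2$. Along a subsequence, the selected candidate $(G',F',\ell')$ is constant and $\hat u$ converges to a point $u^\circ$. By (3), $u^\circ$ is a global minimizer. If $G'$ is a vertex, then $\Delta(\hat u)=0$, a contradiction.

Otherwise, (2) shows that $u^\circ$ lies in the relative interior of $G'$ and is a nonsingular zero of $F'[D]$. Therefore, eventually,
$$|\hat u-u^\circ|\le C|F'[D](\hat u)|=C|F'[D](\hat u)-F'[\hat D](\hat u)|\le C\xi.$$
The gradient of $D|_{G'}$ vanishes at $u^\circ$, and $\hat u\in G'$. Taylor's theorem gives $\Delta(\hat u)\le C\xi^2$, again a contradiction. ∎

### C. Convergence of Moment Fitting

**Theorem 1.** *Let $\mathcal R$ be positive. Under Algorithm 1, for all $T\ge2$:*

*(a) for every admissible law $\theta$,*
$$\max\{R(T),R_Q(T)\}\le C_\theta\ln T;$$

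*(b) for every class $\Theta$,*
$$\sup_{\theta\in\Theta}\max\{R(T),R_Q(T)\}\le C_\Theta\sqrt T\ln^4T.$$

**Theorem 2.** *For any polytope $\mathcal R$ and every admissible law $\theta$, Algorithm 2 satisfies $\max\{R(T),R_Q(T)\}\le C_{\theta,\omega}\,\omega(T)\ln T$ for all $T\ge2$.*

With $\mathcal R=\Lambda_\epsilon$, Theorem 1(a) replaces the rate $T^{3/4}\ln^2T$ of [3] by $\ln T$ and drops convexity. It applies to every admissible law, including those with flat or multiple optima. Part (b) shows that the exponent also improves when the constant must be uniform over a class. Theorem 2 removes the requirement that the optimum use every path.

*1) Proof of Theorem 1:* We begin with transients. Consider a call of Fit that starts in state $x$ with backlog $y$. By (6) and (8), the backlog at its end has conditional second moment at most $C$. Since the network starts empty, every call has $\mathbb E[y^2]\le C$. Bounded increments and (6) also give
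$$\sum_{t\ge0}|P_{r,\theta}^tq(x)-D(r)|\le C\sum_{t\ge0}\min\{1+|x|+t,\ \rho^t\mathrm e^{|x|}\}\le C(1+y^2).$$
The length of a call is determined when it starts. Hence each call contributes at most $C$ to $|R_Q(T)-R(T)|$, even if the horizon cuts it short. Since $\Delta$ is bounded, the $y^2$ extra slots of a call contribute at most $C$ to $R(T)$.

Only episodes $i\le i_T:=\lceil\log_2T\rceil$ can start by time $T$. Therefore
$$\max\{R(T),R_Q(T)\}\le\sum_{i\le i_T}\big(2^{i+1}\,\mathbb E[\Delta(r^{(i)})]+C\big),\tag{10}$$
with $C$ uniform over each class.

For (a), apply Propositions 4(c) and 5 with $\mathcal R'=\mathcal R$ and $n=2^i$. For large $i$, they give $\Delta(r^{(i+1)})\le C_\theta\xi^2$ on $\Gamma$. Proposition 4(a) then yields
$$\mathbb E[\Delta(r^{(i+1)})\mid\text{history before the call}]\le C_\theta2^{-i}.\tag{11}$$
Enlarging $C_\theta$ covers the finitely many small $i$. Every term of (10) is thus bounded, which proves (a).

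For (b), the selected vector always satisfies (3), so
$$\Delta(r^{(i+1)})\le\delta_n+2\|\hat D-D\|_{C^0}.$$
Parts (a) and (b) of Proposition 4 give $\mathbb E[\Delta(r^{(i+1)})]\le C_\Theta\,i^42^{-i/2}$. Substituting in (10) proves (b). ∎

*2) Proof of Theorem 2:* Call $\tilde D_h$ *bad* if $\|\tilde D_h-D\|_{C^0}>\omega(h)^{-1/4}$. By Proposition 4 with $\mathcal R'=\{\bar r\}$, this event has conditional probability at most $C/\omega(h)$ given the past. If fewer than half of the estimates entering $M_i$ are bad, then $\|M_i-D\|_{C^0}\le\gamma_i$. A union bound over subsets of estimates gives, for large $i$,
$$\mathbb P(\|M_i-D\|_{C^0}>\gamma_i)\le2^i\big(C/\omega(\lceil i/2\rceil)\big)^{i/4}\le2^{-i}.$$

Let $j^*$ be the least index such that $\mathcal R_{j^*}$ contains a global minimizer. When $\|M_i-D\|_{C^0}\le\gamma_i$, this index passes the test in step 2. Each of the finitely many earlier indices $j$ fails the test once $4\gamma_i<\min_{\mathcal R_j}\Delta$. Thus $\mathbb P(j_i\ne j^*)\le C2^{-i}$.

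The true law remains admissible for $\mathcal R_{j^*}$ after its unused paths are deleted. Exploration packets left on those paths are harmless, because (6) and (8) for the full network still bring the state within $C\rho^n$ of stationarity. So when $j_i=j^*$, the vector produced in step 4 obeys (11). That vector is kept if also $j_{i+1}=j^*$. Consequently, the vector actually used in step 4 of episode $i+1$ has expected gap at most $C2^{-i}$.

The transient bounds above hold throughout $\mathcal R$, and the exploration call of episode $i$ costs at most $C\omega(i)$. Both regrets are therefore at most $C\sum_{i\le i_T}\omega(i)\le C\omega(T)\ln T$. ∎

## V. Lower Bounds

**Theorem 3.** *The following hold even for algorithms that observe all past inputs.*

*(a) On two parallel links, for every algorithm there is a law with strictly convex $D$ and an interior optimum such that $\limsup_TR(T)/\ln T>0$.*

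*(b) There are a network, a positive polytope and a class $\Theta$ for which every algorithm has $\sup_{\theta\in\Theta}R(T)\ge c\sqrt T$.*

Both parts use Le Cam's two-point method with the following consequence of Pinsker's inequality. If two Bernoulli parameters in $[0.2,0.8]$ differ by at most $1/(10\sqrt t)$, then the laws of $t$ independent samples are within total variation $1/2$.

### A. Scenario I: Parallel Links

Let $a(t)=1$, and let the two links offer independent Bernoulli services with means $\mu$ and $3/4$. Write $r=(x,1-x)$ and take $\mathcal R=\{0.4\le x\le0.6\}$. Each queue is a birth–death chain, which gives
$$D_\mu(x)=\frac{(1-\mu)x}{\mu-x}+\frac{1-x}{4x-1},\qquad D_\mu'(x)=\frac{\mu(1-\mu)}{(\mu-x)^2}-\frac3{(4x-1)^2}.$$
At $\mu=3/4$ the minimizer is $1/2$. For $\mu$ near $3/4$, we have $D_\mu''>0$ and $\partial_\mu D_\mu'<0$ on $\mathcal R$. So on a small interval $I$ around $3/4$, the minimizer $x^*(\mu)$ is interior, $dx^*/d\mu\ge c$, and $\Delta_\mu(x)\ge c(x-x^*(\mu))^2$.

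Let $h=1/(10\sqrt t)$. There is $c_1>0$ such that, for $\mu,\mu+h\in I$, no $x$ has a gap below $c_1/t$ under both parameters. Put $g_t(\mu)=\mathbb P_\mu(\Delta_\mu(r_t)\ge c_1/t)$. The total variation bound gives $g_t(\mu)+g_t(\mu+h)\ge1/2$. Integrating, we get $\int_Ig_t\ge|I|/8$ for large $t$.

The averages
$$\bar g_T=\frac{\sum_{t\le T}g_t/t}{\sum_{t\le T}1/t}$$
take values in $[0,1]$. The reverse Fatou lemma therefore gives $\int_I\limsup_T\bar g_T\ge|I|/8$, so some $\mu\in I$ has $\limsup_T\bar g_T(\mu)\ge1/8$. Since $R(T)\ge c_1\bar g_T(\mu)\ln T$, part (a) follows. ∎

### B. Scenario II: Overlapping Paths

Use the network of Proposition 1 with $\mathcal R=\{1/2\le x\le2/3\}$. The laws with $p\in[0.4,0.6]$ belong to one class. By (4),
$$D_p(2/3)-D_p(1/2)=\frac{p(2p-1)}{(4-2p)(9-6p)}.$$
Let $p_\pm=1/2\pm1/(20\sqrt T)$. The optimum is $x=1/2$ under $p_+$ and $x=2/3$ under $p_-$.

By concavity, every $x\ge7/12$ has gap at least $c/\sqrt T$ under $p_+$, and every $x<7/12$ has such a gap under $p_-$. In each slot, the probabilities of these two errors under their respective laws sum to at least $1/2$. The two regrets therefore sum to at least $c\sqrt T/2$, which proves part (b). ∎

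## VI. Conclusion

When the optimum lies in a known positive polytope of stable routing vectors, minimum delay routing can be learned from the total backlog with regret $O(\ln T)$. This order is optimal, and convexity is not needed. Over compact classes of laws, the best general rate is $\sqrt T$ up to logarithmic factors. We leave open whether the factor $\omega(T)$ can be removed when the optimum leaves paths unused, and whether these rates can be attained efficiently with explicit constants.
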